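\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Comment}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\std}{std}

\title{Secrecy from Unequal Channel Memory Without Transmitter CSI: The Asymptotic Capacity of Independent-Band Fading and a MIMO Positivity Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian wiretap channels with memory in which each receiver knows its own channel, the transmitter knows only the channel statistics, and the channels are redrawn after long coherence periods. We show that a difference between the memories of the two channels is by itself a source of secrecy. First, we consider one transmit antenna and independent-band fading with arbitrary gain distributions of finite mean, where one terminal has $L$ times as many bands as the other. We determine the secrecy capacity at every power up to an explicit $O(1/\sqrt L)$ term, and hence exactly as $L\to\infty$. For equal Rayleigh distributions at high power, the limit is at least half of the secrecy capacity with full channel knowledge, whereas equal numbers of bands give zero. Next, we consider multiple-input multiple-output (MIMO) channels with finite memory, white noise and arbitrary square-integrable taps. We prove that the secrecy capacity is zero if and only if the two channels can be coupled so that the eavesdropper is at least as strong at every frequency and in every direction. In particular, scalar Rayleigh multipath channels with different numbers of taps have positive secrecy capacity, however strong the eavesdropper is. Lastly, we apply the criterion to powerline channels without synchronization to the mains.
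\end{abstract}

\section{Introduction}
The secrecy capacity of a wiretap channel (WTC) measures how fast a transmitter can communicate with its intended receiver without informing an eavesdropper \cite{Wyner,CK}. For the memoryless scalar Gaussian WTC it is zero whenever the eavesdropper has the better signal-to-noise ratio (SNR) \cite{LH}. Shlezinger, Zahavi, Murin and Dabora \cite{SZMD} determined the secrecy capacity of Gaussian MIMO WTCs with finite memory, and showed that memory removes this obstacle: the intended receiver only has to be stronger in some band and some direction. Their transmitter must know where this happens, so it is given channel state information (Tx-CSI) for both channels. A passive eavesdropper does not report its channel, however, and without feedback the channel to the intended receiver is unknown too. Does memory still provide secrecy when the transmitter knows \emph{neither} channel, and how much?

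Knowledge of one channel is known to be valuable. For slow fading, the secrecy capacity with knowledge of the intended receiver's gain was found in \cite{GLE}. Parallel channels with uncertainty about only one terminal were solved in \cite{LPV,KTW}. With statistical knowledge alone, the secrecy capacity of flat fading is known when the gains are stochastically ordered, and it is zero when the eavesdropper dominates \cite{Lin}. Layered coding \cite{SS} was applied to fading WTCs in \cite{LLPS}, and coding both within and across fading blocks was used in \cite{SKV}. Closest to our question are \cite{KPYS}, where the two terminals have different temporal fading structures, and \cite{MT}, where their impulse responses have different lengths. These works obtain secure degrees of freedom by linear alignment, using several transmit antennas or a helper. They do not give capacities at finite power, and their gains disappear for a lone transmit antenna.

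\smallskip
{\bf {\slshape Main Contributions}:}
Throughout, the receivers know their channels and the coherence period is long. Our first result concerns one transmit antenna and independent-band fading, the usual idealization in which a channel with a longer memory has more independently fading bands. When the numbers of bands differ by an integer factor $L$, in either direction, Thm.~\ref{thm:cap} gives the secrecy capacity to within $O(1/\sqrt L)$, for all powers and all gain distributions of finite mean. In contrast to \cite{SZMD}, the channel does not separate into subchannels. The converse therefore cannot use the usual single-letterization. We instead replace one channel by the other, band by band, and show that the decoding thresholds of any code can adapt to the unknown gain only in the unhelpful direction.

Our second result, Thm.~\ref{thm:pos}, is the counterpart without Tx-CSI of the positivity condition in \cite[Prop.~4]{SZMD}. It applies to every finite-memory MIMO channel with white noise and square-integrable taps, and shows that stochastic degradedness is the only obstruction to secrecy. We deduce that unequal numbers of scalar Rayleigh taps defeat any SNR advantage, and we decide when a periodic powerline channel can be secured without synchronization.

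For Rayleigh channels with independent identically distributed (i.i.d.) taps, we also show that the rate of Thm.~\ref{thm:cap} is achievable as one memory grows. For that model we prove a matching converse only to first order at low power, when the two energies are equal and the other channel is flat.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:cap} presents the capacity result. Section~\ref{sec:disc} contains the positivity criterion, its applications and examples, and Section~\ref{sec:conc} concludes. Detailed proofs are in the appendices.

\section{Notations and Problem Formulation}\label{sec:model}
\subsection{Notations}
Logarithms are natural. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $a^+=a\vee0$, and $\std(\cdot)$ for the standard deviation. For Hermitian matrices, $\preceq$ is the positive semi-definite order and $\|\cdot\|_1$ is the trace norm. Given an input vector $\X$ and a matrix $\B\succeq0$, we put
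\[
\Y_{\B}\triangleq\B^{1/2}\X+\mathbf N,
\]
where $\mathbf N\sim\mathcal{CN}(0,\mathsf I)$ is independent of everything else. An observation of $\mathsf M\X$ in unit white Gaussian noise is statistically equivalent to $\Y_{\mathsf M^H\mathsf M}$. In particular, $\Y_{\B+\B'}$ is equivalent to the pair $(\Y_{\B},\Y_{\B'})$ with independent noises.

\subsection{Channel Model}
We work in complex baseband, with $n_t$, $n_r$ and $n_e$ antennas at the transmitter, the intended receiver and the eavesdropper. In one coherence period the transmitter sends $\X[0],\dots,\X[T-1]$. The two terminals observe the complete responses
\begin{equation}\label{eq:model}
\Y[i]=\sum_\tau\mathsf H[\tau]\X[i-\tau]+\mathbf W_r[i],\qquad
\mathbf Z[i]=\sum_\tau\mathsf G[\tau]\X[i-\tau]+\mathbf W_e[i],
\end{equation}
where the noises are white and $\mathcal{CN}(0,\mathsf I)$. The impulse responses are random, have finite expected energy, and are i.i.d.\ across periods. Each receiving terminal knows its own response. The transmitter knows only the distributions, has no feedback, and has an average power budget $P>0$ per symbol.

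The channel has \emph{finite memory} $m$ if the taps vanish outside $0\le\tau\le m$. In that case \eqref{eq:model} amounts to placing $m$ zeros between periods, which costs nothing as $T\to\infty$.

Let $\mathsf H'(\omega)$ and $\mathsf G'(\omega)$ be the frequency responses. Define the \emph{gain densities}
\[
\A_r(\omega)\triangleq\mathsf H'(\omega)^H\mathsf H'(\omega),\qquad
\A_e(\omega)\triangleq\mathsf G'(\omega)^H\mathsf G'(\omega).
\]
Let $\mathcal T_T(\A)$ be the block Toeplitz matrix whose quadratic form is $\frac1{2\pi}\int_0^{2\pi}\hat{\mathbf x}^H\A\hat{\mathbf x}\,d\omega$, where $\hat{\mathbf x}$ is the Fourier transform of a length-$T$ input $\mathbf x$. The observation of terminal $t\in\{r,e\}$ is equivalent to $\Y_{\mathcal T_T(\A_t)}$.

\subsection{Definitions}
\begin{definition}
A rate is achievable if there are stochastic codes of that rate over a growing number of periods, satisfying the power budget, whose error probability and information leakage rate tend to zero. The supremum of the achievable rates per symbol is $C_s^{(T)}$. The secrecy capacity is $C_s\triangleq\lim_{T\to\infty}C_s^{(T)}$.
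\end{definition}
The limit exists by Proposition~\ref{pro:red} below. The channel is memoryless from period to period, so the Csisz\'ar--K\"orner theorem \cite{CK} gives
\begin{equation}\label{eq:CK}
C_s^{(T)}=\frac1T\sup\ \E\Big\{I\big(V;\Y_{\mathcal T_T(\A_r)}\big|U\big)-I\big(V;\Y_{\mathcal T_T(\A_e)}\big|U\big)\Big\}.
\end{equation}
The supremum is over Markov chains $U\to V\to\X$ with $\E\|\X\|^2\le TP$, and the expectation is over the gain densities. See \cite{BL} for continuous alphabets, cost constraints and strong secrecy. Only the two marginal distributions of $\A_r$ and $\A_e$ enter \eqref{eq:CK}.

\begin{definition}\label{def:band}
An $(L_r,L_e)$ independent-band WTC has $n_t=1$ and any $n_r,n_e$. For $t\in\{r,e\}$, the scalar density $\A_t$ is constant on each of $L_t$ equal consecutive bands of $[0,2\pi)$. Its $L_t$ values are i.i.d.\ copies of a random variable $S_t\ge0$ of finite mean.
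\end{definition}
The number of bands is the bandwidth divided by the coherence bandwidth, and plays the role of the memory length.

\section{The Secrecy Capacity of the Independent-Band WTC}\label{sec:cap}
For $p,s\ge0$ let $\varphi_p(s)\triangleq s/(1+ps)$, so that $\int_0^P\varphi_p(s)\,dp=\log(1+Ps)$. Define
\begin{subequations}\label{eq:J}
\begin{align}
J_r(p)&\triangleq\sup_{a\ge0}\ \E\Big\{\big(\E\{\varphi_p(S_r\vee a)\}-\varphi_p(S_e\vee a)\big)^+\Big\},\\
J_e(p)&\triangleq\sup_{b\ge0}\ \E\Big\{\big(\varphi_p(S_r\wedge b)-\E\{\varphi_p(S_e\wedge b)\}\big)^+\Big\}.
\end{align}
\end{subequations}

\begin{theorem}\label{thm:cap}
Consider an independent-band WTC in which terminal $t\in\{r,e\}$ has $L$ times as many bands as the other terminal, for a positive integer $L$. Then
\begin{equation}\label{eq:main}
\int_0^PJ_t(p)\,dp-\frac{\sigma}{2\sqrt L}\ \le\ C_s\ \le\ \int_0^PJ_t(p)\,dp,
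\qquad \sigma\triangleq\int_0^P\std\big(\varphi_p(S_t)\big)\,dp .
\end{equation}
We always have $\sigma\le\sqrt{P\,\E\{S_t\}}$. If $S_t$ is exponential (Rayleigh fading), then $\sigma\le3$ for every mean and every $P$. In particular,
\[
\lim_{L\to\infty}C_s=\int_0^PJ_t(p)\,dp .
\]
\end{theorem}

{\bf {\slshape Proof Outline}:}
Subsection~\ref{sub:red} reduces \eqref{eq:CK} to parallel channels. Subsections~\ref{sub:conv} and~\ref{sub:ach} establish the two inequalities in \eqref{eq:main}.

The bounds on $\sigma$ are elementary. The first follows from $\varphi_p(s)^2\le s/(4p)$. For the second, let $S_t$ be exponential with mean $\gamma$. Since $\varphi_p$ is $1$-Lipschitz, $\std(\varphi_p(S_t))\le\gamma$. Since $\varphi_p(s)=\frac1p-\frac1{p(1+ps)}$ and $\E\{(1+pS_t)^{-2}\}\le\frac1{\gamma p}$, also $\std(\varphi_p(S_t))\le\gamma^{-1/2}p^{-3/2}$. Splitting the integral at $p=1/\gamma$ gives $\sigma\le1+2$.

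\subsection{Reduction to Parallel Channels}\label{sub:red}
\begin{proposition}\label{pro:red}
The limit defining $C_s$ exists, and the following hold.
\begin{enumerate}
\item Replacing one gain density $\A$ by a jointly distributed density $\tilde\A$ changes $C_s$ by at most $\big(\frac P{2\pi}\E\int\|\A-\tilde\A\|_1d\omega\big)^{1/2}$.
\item Suppose that both densities are constant on each of $\Lambda$ equal bands. Let $\mathcal D_n(\A)$ be block diagonal, with $n$ copies of each of the $\Lambda$ values of $\A$. Then
\begin{equation}\label{eq:par}
C_s=\sup_n\ \sup_{\substack{U\to V\to\X\\ \E\|\X\|^2\le n\Lambda P}}\frac1{n\Lambda}\E\Big\{I\big(V;\Y_{\mathcal D_n(\A_r)}\big|U\big)-I\big(V;\Y_{\mathcal D_n(\A_e)}\big|U\big)\Big\}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
As in \cite{SZMD}, we compare linear with circular convolution. Here a trace-norm estimate controls the difference. See Appendix~\ref{app:red}.
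\end{IEEEproof}

For $n_t=1$ and a gain vector $\s=(s_1,\dots,s_\Lambda)$, we write $\Y_\s$ for the outputs $\sqrt{s_l}\X_l+\mathbf N_l$, $1\le l\le\Lambda$, where $\X_l\in\mathbb C^n$.

\begin{remark}
{\em Truncating the impulse responses of an independent-band WTC gives finite-memory channels. By Proposition~\ref{pro:red}, their secrecy capacities converge to that of the untruncated channel.}
\end{remark}

\subsection{The Converse}\label{sub:conv}
\begin{proposition}\label{pro:conv}
Under the assumptions of Thm.~\ref{thm:cap}, $C_s\le\int_0^PJ_t(p)\,dp$.
\end{proposition}
\begin{IEEEproof}
The details are in Appendix~\ref{app:conv}. For an arbitrary input, the derivative of $I(V;\Y_\s)$ in one gain can be written as an integral over power levels $p$. Each level contributes only while that gain lies between two thresholds, and both thresholds fall when the other gains rise. The terminal with fewer bands has the same gain $s$ in several coordinates, so the thresholds can depend on $s$. The ideal threshold would increase with $s$, but an actual threshold can only decrease. A constant threshold is then at least as good, and this yields \eqref{eq:J}.
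\end{IEEEproof}

\subsection{The Achievable Rate}\label{sub:ach}
\begin{proposition}\label{pro:ach}
Under the assumptions of Thm.~\ref{thm:cap}, $C_s\ge\int_0^PJ_t(p)\,dp-\sigma/(2\sqrt L)$.
\end{proposition}
\begin{IEEEproof}
The details are in Appendix~\ref{app:ach}. Each band carries an inner superposition code, which implements the clipping at $a$ or $b$ in \eqref{eq:J}. Each layer is then binned across $L$ bands, at a rate matched to the average information collected by terminal $t$. That terminal collects almost exactly the average, while the information at the other terminal fluctuates. The binning keeps the fluctuations that favor secrecy and discards the others.
\end{IEEEproof}

\begin{remark}
{\em If the triples $(U_l,V_l,\X_l)$ are independent across bands, the rate in \eqref{eq:par} depends only on the distributions of $S_r$ and $S_e$. It is then zero when these distributions are equal. Thus the separation into subchannels, which is optimal with Tx-CSI \cite{SZMD}, can lose the entire secrecy capacity without it.}
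\end{remark}

\begin{remark}
{\em The limit in Thm.~\ref{thm:cap} is positive exactly when $\Pr(S_r>S_e)>0$ for independent $S_r,S_e$. For sufficiency, take $a$ or $b$ strictly between the essential infimum of $S_e$ and the essential supremum of $S_r$. Necessity follows from $J_t(p)\le\E\{(\varphi_p(S_r)-\varphi_p(S_e))^+\}$. This is the same condition as for independently fading terminals with full Tx-CSI \cite{GLE}.}
\end{remark}

\section{Discussion and Numerical Examples}\label{sec:disc}
We now leave the independent-band model to treat general finite-memory channels, and return to it in the examples.

\subsection{Necessary and Sufficient Condition for $C_s>0$}
\begin{theorem}\label{thm:pos}
Consider \eqref{eq:model} with finite memory, any numbers of antennas, and any tap distributions with finite second moments. Then $C_s=0$ if and only if $\A_r$ and $\A_e$ can be defined on one probability space, with their given distributions, so that almost surely
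\begin{equation}\label{eq:coupling}
\A_r(\omega)\preceq\A_e(\omega)\quad\text{for all }\omega .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pos}. If there is no such coupling, Strassen's theorem \cite{Strassen} gives an increasing event that is more likely for the intended receiver than for the eavesdropper. We use that event as the access structure of a secret sharing scheme.
\end{IEEEproof}

That a coupling implies degradedness is familiar \cite{Lin}. The content of the theorem is the reverse implication. For deterministic channels it recovers the condition of \cite[Prop.~4]{SZMD}.

\subsection{Application: Powerline Channels Without Synchronization}
Narrowband powerline channels vary periodically with the mains, and the capacity result in \cite{SZMD} lets the transmitter know its position in that cycle. Let $\mathcal H$ and $\mathcal G$ be scalar periodically time-varying filters with finite memory and common period $N$. We assume that the noise samples are independent, and absorb their positive periodic variances into the filters. Let $\mathcal S$ be the unit delay.

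\begin{corollary}\label{cor:plc}
Suppose that each coherence period starts at an independent uniform position in $\{0,\dots,N-1\}$, known only to the receivers. Then $C_s=0$ if and only if there is an integer $k$ such that $\|\mathcal Hx\|\le\|\mathcal G\mathcal S^kx\|$ for every finitely supported input $x$.
\end{corollary}
\begin{IEEEproof}
Group the samples into vectors of length $N$, as in \cite{SZMD}. For each position $\theta$, the maps $\mathcal H\mathcal S^\theta$ and $\mathcal G\mathcal S^\theta$ become time-invariant finite-memory MIMO filters. A coupling as in \eqref{eq:coupling} gives positive probability to a pair $(\theta,\theta')$ with $\|\mathcal H\mathcal S^\theta x\|\le\|\mathcal G\mathcal S^{\theta'}x\|$ for all $x$, and we take $k=\theta'-\theta$. Conversely, given $k$, couple the positions by $\theta'=\theta+k$ modulo $N$.
\end{IEEEproof}

\subsection{Scalar Rayleigh Multipath Channels}
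\begin{corollary}\label{cor:ray}
Let $n_t=n_r=n_e=1$, and let the channel of terminal $t$ have $m_t+1$ independent zero-mean circularly symmetric Gaussian taps with positive variances.
\begin{enumerate}
\item If $m_r\ne m_e$, then $C_s>0$, whatever the variances are.
\item Let the taps within each channel be i.i.d., with fixed total expected energies, and let $S_r,S_e$ be exponential with these means. If $m_t\to\infty$ while the other memory is fixed, then $\liminf C_s\ge\int_0^PJ_t(p)\,dp$.
\item If, in addition, both energies equal one and the other memory is zero, then for every $m_t$,
\[
C_s\le\E\Big\{\Big(\log\frac{1+P}{1+PS}\Big)^+\Big\},
\]
where $S$ is exponential with unit mean. This bound and the bound in part 2 are both $(1+o(1))P/e$ as $P\to0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:ray}.
\end{IEEEproof}

\subsection{Examples}
Suppose first that $S_r$ and $S_e$ have the same distribution as a variable $S$. Then $C_s=0$ when $L_r=L_e$. For unequal numbers of bands,
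\begin{equation}\label{eq:equal}
J_r(p)=J_e(p)=\tfrac12\,\E\big|\varphi_p(S)-\E\{\varphi_p(S)\}\big| .
\end{equation}
To see this, let $f$ be $\varphi_p(\cdot\vee a)$ or $\varphi_p(\cdot\wedge b)$, and let $\chi$ be the indicator of $f(S)>\E\{f(S)\}$. In both cases the objective in \eqref{eq:J} equals ${\rm Cov}(f(S),\chi)$. Since $\varphi_p-f$ and $\chi$ are non-decreasing functions of $S$, this is at most ${\rm Cov}(\varphi_p(S),\chi)$, which is at most the right side of \eqref{eq:equal}. Taking $a=0$ or $b\to\infty$ gives equality.

Let $S'$ be an independent copy of $S$. By \eqref{eq:equal} and the triangle inequality,
\[
\lim_{L\to\infty}C_s\ \ge\ \frac12\,\E\Big\{\Big(\log\frac{1+PS}{1+PS'}\Big)^+\Big\}.
\]
For Rayleigh fading the expectation tends to one bit as $P\to\infty$. This is also the high-power secrecy capacity of independently fading terminals with full Tx-CSI \cite{GLE}. A large memory mismatch, in either direction, therefore recovers at least half of it.

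Next, let $S_r$ be uniform on $\{0,1\}$ and $S_e$ uniform on $\{0,10\}$, so that the eavesdropper has a $10$ dB advantage. Again $C_s=0$ when $L_r=L_e$. The choices $a=0$ and $b=1$ give $J_r(p)=J_e(p)=\frac14\varphi_p(1)$. Hence $\lim_{L\to\infty}C_s=\frac14\log(1+P)$, which is one bit per channel use at $P=15$.

\section{Conclusions}\label{sec:conc}
Channel memory can provide secrecy even when the transmitter knows neither channel. With long coherence periods, we found the secrecy capacity of independent-band fading with one transmit antenna in the limit of a large memory mismatch. We also identified exactly which finite-memory MIMO channels with white noise have positive secrecy capacity. The exact capacity remains open for a fixed ratio $L>1$, for several transmit antennas, and for i.i.d.\ Rayleigh taps at a fixed power.

\appendices
\section{Proof of Proposition \ref{pro:red}}\label{app:red}
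\begin{lemma}\label{lem:cont}
Let $U\to V\to\X$ and put $i(\B)\triangleq I(V;\Y_\B|U)$. Then $i$ is non-decreasing in the order $\preceq$, and
\[
|i(\B)-i(\B')|\le\big(\|\B-\B'\|_1\,\E\|\X\|^2\big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathsf D\succeq0$ and $\mathsf K=\E\{\X\X^H\}$. Using $\log(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality,
\begin{align*}
0\le i(\B+\mathsf D)-i(\B)&=I(V;\Y_{\mathsf D}|\Y_\B,U)\le I(\X;\Y_{\mathsf D})
\le\log\det(\mathsf I+\mathsf D^{1/2}\mathsf K\mathsf D^{1/2})\\
&\le\|\mathsf K^{1/2}\mathsf D^{1/2}\|_1\le(\Tr\mathsf K\,\Tr\mathsf D)^{1/2}.
\end{align*}
Write $\B'-\B=\mathsf D_+-\mathsf D_-$ in positive and negative parts. Comparing both $\B$ and $\B'$ with $\B+\mathsf D_+=\B'+\mathsf D_-$ proves the bound.
\end{IEEEproof}

The map $\mathcal T_T$ preserves positivity, and $\Tr\mathcal T_T(\A)=\frac T{2\pi}\int\Tr\A\,d\omega$. Splitting into positive and negative parts gives
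\begin{equation}\label{eq:toep}
\|\mathcal T_T(\A)-\mathcal T_T(\tilde\A)\|_1\le\frac T{2\pi}\int\|\A-\tilde\A\|_1d\omega .
\end{equation}
Lemma~\ref{lem:cont} and Jensen's inequality now prove part 1 for $C_s^{(T)}$, for every $T$.

Suppose that the densities are constant on $\Lambda$ bands. Let $\mathcal C_T(\A)$ be the block circulant matrix whose discrete Fourier blocks are $\A(2\pi k/T)$. For a trigonometric polynomial $q$, we have $\|\mathcal T_T(q)-\mathcal C_T(q)\|_1=O(1)$, because the matrices differ in a bounded number of bounded entries. Approximate the indicator $\chi$ of a band by $q$ in $L^1$. By \eqref{eq:toep} and its Riemann-sum analogue for $\mathcal C_T$, we obtain $\|\mathcal T_T(\chi)-\mathcal C_T(\chi)\|_1=o(T)$. By linearity, $\E\|\mathcal T_T(\A_t)-\mathcal C_T(\A_t)\|_1=o(T)$. Thus Lemma~\ref{lem:cont} lets us replace $\mathcal T_T$ by $\mathcal C_T$ in \eqref{eq:CK}, at a cost of $o(1)$.

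After a unitary Fourier transform, each band has $\lfloor T/\Lambda\rfloor$ or $\lceil T/\Lambda\rceil$ frequencies. Let $Q_n$ be the inner supremum in \eqref{eq:par}, without its normalization. Extra dimensions can be left unused, so the unnormalized circulant supremum lies between $Q_{\lfloor T/\Lambda\rfloor}$ and $Q_{\lceil T/\Lambda\rceil}$. Independent inputs show that $Q_n$ is superadditive. Hence $Q_n/n$ converges to its supremum, which proves part 2.

A general density is the limit of its band averages in the expected $L^1$ norm. Part 1 holds uniformly in $T$, so the limit $C_s$ exists in general.

\section{Properties of the Threshold Optimization}\label{app:opt}
Let $S$ be the gain of the terminal other than $t$. For a bounded continuous weight $w\ge0$ and a threshold $c\in[0,\infty]$, define
\begin{align*}
t=e:&\quad \Delta_s(u)=1_{\{u<s\}}-\Pr(S_e>u),&\Psi_w(c,s)&=\int_0^c\Delta_s(u)w(u)\,du,\\
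t=r:&\quad \Delta_s(u)=\Pr(S_r>u)-1_{\{u<s\}},&\Psi_w(c,s)&=\int_c^\infty\Delta_s(u)w(u)\,du .
\end{align*}
In both cases
\begin{equation}\label{eq:peak}
\Psi_w(\cdot,s)\text{ is non-decreasing on }[0,s]\text{ and non-increasing on }[s,\infty].
\end{equation}
Put $K_w(c)\triangleq\E\{\Psi_w(c,S)^+\}$, which is continuous on $[0,\infty]$. For $w_p(u)\triangleq\varphi_p'(u)=(1+pu)^{-2}$ we have $J_t(p)=\max_cK_{w_p}(c)$.

\begin{lemma}\label{lem:opt}
Let $v=hw$, where $h\ge0$ is continuous and non-increasing on $[0,\infty)$.
\begin{enumerate}
\item If $h\le1$, then $\max K_v\le\max K_w$.
\item If $c$ maximizes $K_w$, then $K_v(c')\le K_v(c)$ for all $c'\ge c$.
\item Let $c'\le c$. For $t=e$, $\Psi_w(c,s)\ge0$ implies $\Psi_v(c',s)\ge0$. For $t=r$, $\Psi_v(c',s)>0$ implies $\Psi_w(c,s)\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $h(u)=\nu((u,\infty])$ for a measure $\nu$ on $(0,\infty]$ of mass $h(0)$. We suppress the argument $s$.

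\emph{The case $t=e$.} Here $\Psi_v(c)=\int\Psi_w(c\wedge x)\,\nu(dx)$. Part 1 follows by moving the positive part inside the integral. By \eqref{eq:peak} and $\Psi_w(0)=0$, the inequality $\Psi_w(c)\ge0$ implies $\Psi_w\ge0$ on $[0,c]$. This proves part 3.

For part 2, we claim that
\[
\Psi_v(c')^+-\Psi_v(c)^+\le\int\big[\Psi_w(c'\wedge x)^+-\Psi_w(c\wedge x)^+\big]\nu(dx).
\]
If $\Psi_w(c)\ge0$, the subtracted terms on the two sides are equal, and the claim follows as in part 1. If $\Psi_w(c)<0$, then $s<c$, so $\Delta_s\le0$ beyond $c$. The left side is then non-positive and the right side is zero. Finally, the expectation of the integrand is zero for $x\le c$, and is $K_w(c'\wedge x)-K_w(c)\le0$ for $x>c$.

\emph{The case $t=r$.} Here $\Psi_v(c)=\int_{(c,\infty]}[\Psi_w(c)-\Psi_w(x)]\,\nu(dx)$. By \eqref{eq:peak} and $\Psi_w(\infty)=0$,
\begin{equation}\label{eq:min}
\Psi_w(x)\ge\Psi_w(c)\wedge0\qquad(x\ge c).
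\end{equation}
It follows that, for every $c$,
\begin{equation}\label{eq:shrink}
\Psi_v(c)^+\le h(c)\,\Psi_w(c)^+ .
\end{equation}
This proves part 1. Applying \eqref{eq:shrink} and then \eqref{eq:min} at $c'$ proves part 3.

For part 2 we may assume $c'<\infty$, since $K_v(\infty)=0$. We claim that
\begin{equation}\label{eq:claimr}
\Psi_v(c)^+-\Psi_v(c')^+\ge h(c')\big[\Psi_w(c)^+-\Psi_w(c')^+\big]+\int_{(c,c']}\big[\Psi_w(c)^+-\Psi_w(x)^+\big]\nu(dx).
\end{equation}
If $\Psi_w(c)\le0$, this follows from \eqref{eq:shrink} at $c'$. If $\Psi_w(c)>0$, the right side is at most
\[
h(c')[\Psi_w(c)-\Psi_w(c')]+\int_{(c,c']}[\Psi_w(c)-\Psi_w(x)]\,\nu(dx)=\Psi_v(c)-\Psi_v(c').
\]
This is at most the left side of \eqref{eq:claimr} when $\Psi_v(c')\ge0$. When $\Psi_v(c')<0$ we have $s>c'$, so $\Psi_v(c)-\Psi_v(c')\le0$, while the left side is non-negative. This proves the claim. Each bracket in \eqref{eq:claimr} has non-negative expectation, because $c$ maximizes $K_w$.
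\end{IEEEproof}

For $p'>p$, the ratio $w_{p'}/w_p$ is non-increasing and at most one. Therefore $J_t$ is non-increasing, and $P\mapsto\int_0^PJ_t(p)\,dp$ is concave.

\section{Proof of Proposition \ref{pro:conv}}\label{app:conv}
Use \eqref{eq:par} with $\Lambda=L_t$. By the concavity just proved, it suffices to treat a constant $U$. Fix $n$ and $(V,\X)$, and put $P_l=\frac1n\E\|\X_l\|^2$ and $G(\s)=\frac1nI(V;\Y_\s)$.

\subsection*{Step 1: Thresholds of an Arbitrary Input}
Define the estimation errors
\[
\mu_l(\s)=\tfrac1n\E\|\X_l-\E\{\X_l|\Y_\s\}\|^2,\qquad
\tilde\mu_l(\s)=\tfrac1n\E\|\X_l-\E\{\X_l|\Y_\s,V\}\|^2 .
\]
We have $nG(\s)=I(\X;\Y_\s)-I(\X;\Y_\s|V)$. The I-MMSE identity \cite{GSV} states that, in a complex Gaussian channel, the derivative of mutual information in the gain is the minimum mean-square error. Applied conditionally on the other outputs, it gives $\partial G/\partial s_l=\mu_l-\tilde\mu_l$.

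Increasing $s_l$ by $\delta$ amounts to adding an independent observation $\sqrt\delta\X_l+\mathbf N'$. Estimating the current error linearly from this observation shows that the new value of $\mu_l$ is at most $\mu_l/(1+\delta\mu_l)$. Increasing another gain cannot increase $\mu_l$. Consequently
\[
\pi_l(\s)\triangleq\big(1/\mu_l(\s)-s_l\big)^{-1},
\]
taken as zero when $\mu_l=0$, is non-increasing in every coordinate and lies in $[0,P_l]$. This is a form of the single-crossing property of \cite{GWSV}. The same holds for the function $\tilde\pi_l\le\pi_l$ obtained from $\tilde\mu_l$. Since $\mu_l=\pi_l/(1+s_l\pi_l)=\int_0^{\pi_l}w_p(s_l)\,dp$, we get
\[
\frac{\partial G}{\partial s_l}(\s)=\int_0^{P_l}w_p(s_l)\,1_{\{\tilde\pi_l(\s)\le p<\pi_l(\s)\}}\,dp .
\]

Fix $p$ and all gains other than $s_l$. Let $a=\sup\{s_l:\tilde\pi_l>p\}$ and $b=\sup\{s_l:\pi_l>p\}$, with $\sup\emptyset=0$. Then $a\le b$, and \emph{both thresholds are non-increasing in the other gains}. Changing $s_l$ from $y$ to $x$ changes $G$ by
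\begin{equation}\label{eq:incr}
\int_0^{P_l}\int_a^b\big(1_{\{u<x\}}-1_{\{u<y\}}\big)w_p(u)\,du\,dp .
\end{equation}

\subsection*{Step 2: Replacing One Band at a Time}
Let $\mathbf R$ and $\mathbf E$ be the gain vectors of the intended receiver and the eavesdropper on the $\Lambda$ bands. We take them to be independent. The vector of terminal $t$ has i.i.d.\ entries. The other vector is constant on groups of $L$ entries, with i.i.d.\ values across groups. We telescope:
\[
G(\mathbf R)-G(\mathbf E)=\sum_{l=1}^\Lambda\big[G(R_{<l},R_l,E_{>l})-G(R_{<l},E_l,E_{>l})\big].
\]

Consider term $l$, written in the form \eqref{eq:incr}, and fix $p$. Let $s$ be the gain in band $l$ of the terminal other than $t$. Condition on all the underlying independent gains except $s$ and the gain of terminal $t$ in band $l$. The latter does not occur in $(R_{<l},E_{>l})$, and each entry of $(R_{<l},E_{>l})$ is either fixed or equal to $s$. Thus $a=a(s)$ and $b=b(s)$ are non-increasing functions of $s$ alone. Averaging over the gain of terminal $t$ turns the inner integral of \eqref{eq:incr} into
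\begin{equation}\label{eq:inner}
\int_{a(s)}^{b(s)}\Delta_s(u)w_p(u)\,du\ \le\ \Psi_{w_p}(c(s),s)^+ ,
\end{equation}
where $c=b$ for $t=e$, and $c=a$ for $t=r$. To verify the inequality for $t=e$, note that the integral is non-positive if $a(s)\ge s$, and otherwise does not decrease when its lower limit is moved to zero. For $t=r$, it is non-positive if $b(s)\le s$, and otherwise does not decrease when its upper limit is moved to infinity.

\subsection*{Step 3: A Constant Threshold Is at Least as Good}
Let $c^*=\sup\{s\ge0:c(s)\ge s\}$. Since $c$ is non-increasing, $c(s)\ge c^*$ for $s<c^*$, and $c(s)\le c^*$ for $s>c^*$. So $c^*$ lies between $s$ and $c(s)$ for every $s$. By \eqref{eq:peak},
\[
\Psi_{w_p}(c(s),s)\le\Psi_{w_p}(c^*,s).
\]
Under the conditioning, $s$ still has the distribution of $S$. The expectation of \eqref{eq:inner} is therefore at most $K_{w_p}(c^*)\le J_t(p)$. Removing the conditioning, integrating over $p$ and using concavity gives
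\[
\frac1\Lambda\E\{G(\mathbf R)-G(\mathbf E)\}\le\frac1\Lambda\sum_l\int_0^{P_l}J_t(p)\,dp\le\int_0^PJ_t(p)\,dp .
\]
All exchanges of integration are valid, since the inner integral of \eqref{eq:incr} is at most $x+y$ in absolute value.

\section{Proof of Proposition \ref{pro:ach}}\label{app:ach}
We may assume that both gains are at most some $B<\infty$. Indeed, truncation at $B$ does not increase $\sigma$, and it changes $J_t$ by at most $\E\{(S_r-B)^++(S_e-B)^+\}$. By Proposition~\ref{pro:red}, its effect on $C_s$ also vanishes as $B\to\infty$.

We use independent copies of one construction on the groups of $L$ bands. Mutual informations then add, so it suffices to treat one group. Fix a number of layers $M$, let $p_k=kP/M$, and define
\[
\kappa_k(s)\triangleq\log\frac{1+p_ks}{1+p_{k-1}s}=\int_{p_{k-1}}^{p_k}\varphi_p(s)\,dp,\qquad 1\le k\le M .
\]

\subsection*{Step 1: The Inner Code}
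Let $0\le a_k\le b_k\le B$, with both sequences non-increasing in $k$. Put $g_k(s)\triangleq\kappa_k(s\wedge b_k)-\kappa_k(s\wedge a_k)$.

\begin{lemma}\label{lem:inner}
For every $\epsilon>0$ there are $n$, independent uniform variables $V_k$ with $\lceil e^{ng_k(B)}\rceil$ values, and an input $\X\in\mathbb C^n$ with $\E\|\X\|^2\le nP$, such that $\Y_s=\sqrt s\X+\mathbf N$ satisfies
\[
\big|\tfrac1nI(V_k;\Y_s|V_{>k})-g_k(s)\big|\le\epsilon\qquad\text{for all }k\text{ and all }s\in[0,B].
\]
\end{lemma}
\begin{IEEEproof}
Consider first a superposition code $\X=\sum_k\mathbf x_k(W_k)$ with independent uniform indices. Its codeword entries are drawn i.i.d.\ $\mathcal{CN}(0,P/M)$, and layer $k$ has rate $\kappa_k(\theta_k)+o(1)$, where $\theta_1\ge\dots\ge\theta_M$. For fixed $s$, in probability over the codebook,
\begin{equation}\label{eq:sup}
\tfrac1nI(W_1,\dots,W_M;\Y_s)\to\sum_k\kappa_k(s\wedge\theta_k).
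\end{equation}
For the upper bound, let $j$ be the number of thresholds exceeding $s$. The average power of the first $j$ layers converges to $p_j$. The information is thus at most $H(W_{>j})+n\log(1+sp_j)+o(n)$, as required. For the lower bound, partition layer $k$ into subcodes of rate slightly below $\kappa_k(s\wedge\theta_k)$, or into singletons if that rate is zero. Revealing which subcodes are used cannot increase the information. The subcodes can be decoded successively from layer $M$ down to layer $1$, treating lower layers as Gaussian noise. Fano's inequality gives \eqref{eq:sup}.

Now let $W_k=(V_k,D_k)$, where $D_k$ is uniform on $\lceil e^{n\kappa_k(a_k)}\rceil$ values, and write $W=(W_1,\dots,W_M)$. Given $V_{>j}$, the code has the above form with thresholds $(b_1,\dots,b_j,a_{j+1},\dots,a_M)$, which are non-increasing. The proof of \eqref{eq:sup} applies on average over $V_{>j}$, and yields
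\[
\tfrac1nI(V_j;\Y_s|V_{>j})=\tfrac1nI(W;\Y_s|V_{>j})-\tfrac1nI(W;\Y_s|V_{\ge j})\to g_j(s).
\]
The left side is monotone in $s$ and the limit is continuous, so the convergence is uniform on bounded intervals. Fix a good codebook. Scaling it by a factor tending to one enforces the power constraint, and only rescales $s$.
\end{IEEEproof}

\subsection*{Step 2: The Outer Binning}
Send $N$ independent copies of the inner input in each of the $L$ bands. Let $\V_k$ collect the $LN$ copies of $V_k$, and let $\V=(\V_1,\dots,\V_M)$. Define
\[
\rho_k\triangleq\E\{g_k(S_t)\},\qquad \bar g_k(\s)\triangleq\frac1L\sum_{l=1}^Lg_k(s_l).
\]
Let $U_k$ be the index of $\V_k$ under a uniformly random binning into $\lceil e^{LN(H(V_k)-n\rho_k)}\rceil$ bins. Put $\mathbf U=(U_1,\dots,U_M)$.

We use the following standard consequence of Slepian--Wolf coding and privacy amplification; see \cite{YAG}. If $(Q_i,O_i)$ are i.i.d.\ with $Q_i$ finite, and $\Phi$ is a random bin index of $Q^N$ of rate $R$, then $\frac1NH(\Phi|O^N)\to\min\{R,H(Q|O)\}$ on average over the binning.

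Fix $\s\in[0,B]^L$. In this step and the next, information quantities are divided by $nLN$ and averaged over the binning. Relations between them hold up to $O(M\epsilon)+o(1)$ as $N\to\infty$. Lemma~\ref{lem:inner} gives $I(\V_k;\Y_\s|\V_{>k})=\bar g_k(\s)$. The binning statement, with and without side information, gives
\[
H(\V_k|U_k)=\rho_k,\qquad I(U_k;\Y_\s,\V_{>k})=(\bar g_k(\s)-\rho_k)^+ .
\]
Since $U_k$ is a function of $\V_k$, the chain rule yields, for every $0\le j\le M$,
\begin{subequations}\label{eq:outer}
\begin{align}
I(\mathbf U;\Y_\s)+I(\V;\Y_\s|\mathbf U)&=\sum_k\bar g_k(\s),\label{eq:o1}\\
I(\mathbf U;\Y_\s)&\le\sum_k(\bar g_k(\s)-\rho_k)^+,\label{eq:o2}\\
I(\V;\Y_\s|\mathbf U)&\le H(\V_{>j}|\mathbf U)+I(\V_{\le j};\Y_\s|\V_{>j})=\sum_{k>j}\rho_k+\sum_{k\le j}\bar g_k(\s).\label{eq:o3}
\end{align}
\end{subequations}

\subsection*{Step 3: Choosing the Thresholds}
Use the weights
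\[
v_k(u)\triangleq\kappa_k'(u)=\frac{P/M}{(1+p_ku)(1+p_{k-1}u)}.
\]
The ratio $v_{k'}/v_k$ is non-increasing for $k'>k$. By part 2 of Lemma~\ref{lem:opt}, we can successively choose maximizers $c_k$ of $K_{v_k}$ with $B\ge c_1\ge\dots\ge c_M$. The ratio $\frac PMw_{p_k}/v_k$ is non-increasing and at most one, so part 1 gives $K_{v_k}(c_k)\ge\frac PMJ_t(p_k)$.

Write $\psi_k(s)=\Psi_{v_k}(c_k,s)$. Let $\mathbf S_t$ be the gain vector of terminal $t$ on the group, and put
\[
\lambda\triangleq\sum_k\E\{(\bar g_k(\mathbf S_t)-\rho_k)^+\}=\tfrac12\sum_k\E|\bar g_k(\mathbf S_t)-\rho_k| .
\]

\emph{For $t=e$}, take $a_k=0$ and $b_k=c_k$. In \eqref{eq:par}, let $V=\mathbf U$ and let $U$ be constant. The intended receiver has one gain $s$ on the group, and $g_k(s)-\rho_k=\psi_k(s)$. By \eqref{eq:o1} and \eqref{eq:o3}, its information is at least $\max_j\sum_{k>j}\psi_k(s)$. By part 3 of Lemma~\ref{lem:opt}, this maximum equals $\sum_k\psi_k(s)^+$. By \eqref{eq:o2}, the expected information of the eavesdropper is at most $\lambda$.

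\emph{For $t=r$}, take $a_k=c_k$ and $b_k=B$. In \eqref{eq:par}, let $(U,V)=(\mathbf U,\V)$. By \eqref{eq:o1} and \eqref{eq:o2}, the expected conditional information of the intended receiver is at least $\sum_k\rho_k-\lambda$. The eavesdropper has one gain $s$, and $\rho_k-g_k(s)=\psi_k(s)$. By \eqref{eq:o3}, its conditional information is at most $\sum_k\rho_k-\max_j\sum_{k\le j}\psi_k(s)$. By part 3 of Lemma~\ref{lem:opt}, the maximum again equals $\sum_k\psi_k(s)^+$.

In either case, average over the gains using bounded convergence, and choose a binning that does at least as well as the average. Letting $N\to\infty$ and then $\epsilon\to0$ gives
\begin{equation}\label{eq:achgen}
C_s\ge\frac PM\sum_{k=1}^MJ_t(p_k)-\lambda .
\end{equation}

So far we have used only that each entry of $\mathbf S_t$ is distributed as $S_t$. Independence of the entries gives $\lambda\le\sum_k\std(g_k(S_t))/(2\sqrt L)$. Now $g_k$ is a $1$-Lipschitz function of $\kappa_k$, so by Minkowski's inequality,
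\[
\std(g_k(S_t))\le\std(\kappa_k(S_t))\le\int_{p_{k-1}}^{p_k}\std(\varphi_p(S_t))\,dp .
\]
Hence $\lambda\le\sigma/(2\sqrt L)$. Since $J_t$ is bounded and monotone, letting $M\to\infty$ in \eqref{eq:achgen} completes the proof.

\section{Proof of Theorem \ref{thm:pos}}\label{app:pos}
If \eqref{eq:coupling} holds, then $\mathcal T_T(\A_r)\preceq\mathcal T_T(\A_e)$. Lemma~\ref{lem:cont} and \eqref{eq:CK} give $C_s=0$. Assume from now on that there is no such coupling.

\subsection*{Step 1: A Finite Test That Favors the Intended Receiver}
Gain densities of memory $m$ lie in a finite-dimensional space. Let $\mathbf x_1,\mathbf x_2,\dots$ be finitely supported unit-energy input pulses, dense among all such pulses. The received energy
\[
\xi_i(\A)\triangleq\frac1{2\pi}\int\hat{\mathbf x}_i^H\A\hat{\mathbf x}_i\,d\omega
\]
is continuous in $\A$. Long windowed sinusoids show that $\A\preceq\tilde\A$ at every frequency if and only if $\xi_i(\A)\le\xi_i(\tilde\A)$ for all $i$.

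Let $\mathcal P_d$ be the set of couplings under which $\xi_i(\A_r)\le\xi_i(\A_e)$ almost surely for all $i\le d$. These sets are nested and weakly compact, and their intersection is empty. Hence some $\mathcal P_d$ is empty. Put $\boldsymbol\xi_t=(\xi_1(\A_t),\dots,\xi_d(\A_t))$. Any coupling of $\boldsymbol\xi_r$ and $\boldsymbol\xi_e$ extends to the densities through conditional distributions, so no coupling satisfies $\boldsymbol\xi_r\le\boldsymbol\xi_e$.

Strassen's theorem \cite{Strassen} states that such a coupling exists if and only if $\Pr(\boldsymbol\xi_r\in\Gamma)\le\Pr(\boldsymbol\xi_e\in\Gamma)$ for every increasing Borel set $\Gamma$. By inner regularity, there is therefore a compact set $\mathcal K\subset\mathbb R_+^d$ with
\[
\Pr(\boldsymbol\xi_r\in\mathcal K)>\Pr(\boldsymbol\xi_e\in\mathcal K+\mathbb R_+^d).
\]
Round the points of $\mathcal K$ down to the grid $\delta\mathbb Z^d$, and call the resulting finite set $\mathcal Q$. Define
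\[
\Gamma_r=\bigcup_{\mathbf q\in\mathcal Q}\{\boldsymbol\xi:\xi_i\ge q_i\ \forall i\},\qquad
\Gamma_e=\bigcup_{\mathbf q\in\mathcal Q}\{\boldsymbol\xi:\xi_i>q_i-\delta\ \forall i\}.
\]
Then $\mathcal K\subset\Gamma_r$ and $\Gamma_e\subset\mathcal K-2\delta\mathbf 1+\mathbb R_+^d$. The last set decreases to the closed set $\mathcal K+\mathbb R_+^d$ as $\delta\downarrow0$. For small $\delta$ we thus have
\[
\eta\triangleq\Pr(\boldsymbol\xi_r\in\Gamma_r)-\Pr(\boldsymbol\xi_e\in\Gamma_e)>0 .
\]
In particular, $\mathbf 0\notin\mathcal Q$.

\subsection*{Step 2: Sharing One Bit}
We use the secret sharing construction for monotone formulas \cite{BLei}; see \cite{ZLLS} for related uses of noisy channels. Let $V$ be a uniform bit. Independently for each $\mathbf q\in\mathcal Q$, split $V$ into uniform binary shares with modulo-two sum $V$. There is one share for each $i$ with $q_i>0$.

Encode share $(\mathbf q,i)$ with a scalar Gaussian wiretap code of power $P$. By the strong secrecy theorem \cite{BL} and Pinsker's inequality, we can choose the code so that:
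\begin{itemize}
\item at gain $q_i$, the share is decoded with error probability at most $\epsilon$;
\item at gain $q_i-\delta$, the output distributions for its two values are within total variation $\epsilon$.
\end{itemize}
By degradedness, the first property persists at larger gains and the second at smaller gains. Let the symbols of this code modulate copies of the pulse $\mathbf x_i$. Follow every pulse by $m$ zeros, and send the shares one after another. This takes a finite time $T_0$ and respects the power budget. Terminal $t$ receives share $(\mathbf q,i)$ through a separate scalar channel of gain $\xi_i(\A_t)$.

If $\boldsymbol\xi_r\in\Gamma_r$, the intended receiver decodes all shares of some $\mathbf q$, and so recovers $V$ with error probability at most $d\epsilon$. If $\boldsymbol\xi_e\notin\Gamma_e$, every $\mathbf q$ has an index $i$ with $0\le\xi_i(\A_e)\le q_i-\delta$. Flipping $V$ is equivalent in distribution to flipping this one share for each $\mathbf q$. The eavesdropper's two output distributions are thus within total variation $|\mathcal Q|\epsilon$.

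As $\epsilon\to0$, the expected difference of the two mutual informations is at least $\eta\log2-o(1)$. Fix $\epsilon$ so that it exceeds $\frac\eta2\log2$. Using $\lfloor T/T_0\rfloor$ independent copies in \eqref{eq:CK} gives $C_s\ge\eta\log2/(2T_0)>0$.

\section{Proof of Corollary \ref{cor:ray}}\label{app:ray}
\emph{Part 1.} Under \eqref{eq:coupling}, every decreasing event is at least as likely for $\A_r$ as for $\A_e$. By Thm.~\ref{thm:pos}, it suffices to find a decreasing event for which this fails.

If $m_e<m_r$, take the event that the total energy is at most $\epsilon$. Its probability at terminal $t$ is $\Theta(\epsilon^{m_t+1})$, which is larger at the eavesdropper for small $\epsilon$.

If $m_r<m_e$, fix $d=m_r+1$ disjoint closed arcs of the unit circle. Take the event that the magnitude of the frequency response is at most $\epsilon$ somewhere on each arc. At the intended receiver, Lagrange interpolation then forces all $d$ taps to be $O(\epsilon)$, so the probability is $O(\epsilon^{2d})$.

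Write the eavesdropper's response as $g\prod_{j=1}^{m_e}(z-z_j)$. The joint density of $g$ and the roots is continuous and positive wherever $g\ne0$ and the roots are distinct. Restrict $|g|$ to $[1,2]$. Place one root within a small constant times $\epsilon$ of each arc, and the other roots in fixed disjoint closed discs away from the circle. These configurations belong to the event and have probability $\Omega(\epsilon^d)$. For small $\epsilon$ this exceeds $O(\epsilon^{2d})$.

\emph{Part 2.} Truncate the gains at $B$ and fix $M$. Divide $[0,2\pi)$ into equal intervals. On each, replace the density of the terminal with fixed memory by its value at the left endpoint. By Proposition~\ref{pro:red}, these changes have an arbitrarily small effect on $C_s$, uniformly in $m_t$. For each $m_t$, sample $\A_t$ in the same way on $L$ subintervals of each interval, and let $L\to\infty$. The samples have the required marginal distributions, so \eqref{eq:achgen} applies.

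The correlation coefficient of the response of terminal $t$ at frequency separation $\theta$ has magnitude
\[
\Big|\frac1{m_t+1}\sum_{\tau=0}^{m_t}e^{-j\theta\tau}\Big| ,
\]
which tends to zero for $0<|\theta|<2\pi$. By Gebelein's inequality \cite[Ch.~10]{Janson}, this also bounds the correlation of any square-integrable functions of the two responses. Dominated convergence shows that the variance of each $\bar g_k$ tends to zero as $m_t\to\infty$, so $\lambda\to0$. Refining the intervals and letting $M,B\to\infty$ proves the claim.

\emph{Part 3.} By Proposition~\ref{pro:red}, it suffices to bound \eqref{eq:par} when one gain vector $\mathbf S$ has unit exponential marginals and the other is $S\mathbf 1$. The asserted bound is concave in $P$, so we take $U$ constant.

Let $F(\s)$ be either $\frac1{n\Lambda}I(\X;\Y_\s)$ or $\frac1{n\Lambda}I(\X;\Y_\s|V)$. It is concave in $\s$ \cite{PP}. It is also submodular, because each partial derivative is non-increasing in the other gains, as shown in Appendix~\ref{app:conv}. Among random vectors with identical given marginals, the one with equal entries minimizes the expectation of a continuous submodular function (Lorentz's inequality, see \cite{Tchen}). Together with Jensen's inequality, this gives
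\[
0\le\E\{F(\mathbf S)\}-\E\{F(S\mathbf 1)\}\le F(\mathbf 1)-\E\{F(S\mathbf 1)\}\le\E\Big\{\Big(\log\frac{1+P}{1+PS}\Big)^+\Big\}.
\]
The last step uses $0\le\frac d{ds}F(s\mathbf 1)\le P/(1+sP)$. The secrecy rate is, up to sign, the difference between the values of $\E\{F(\mathbf S)\}-\E\{F(S\mathbf 1)\}$ for the two choices of $F$. It therefore obeys the same upper bound.

As $P\to0$, this bound is $(1+o(1))P\,\E\{(1-S)^+\}=(1+o(1))P/e$. By \eqref{eq:equal}, $J_t(p)\to\frac12\E|S-1|=1/e$ as $p\to0$, so the lower bound has the same slope.

\end{document}
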